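# Short Proofs: The Regret of Log Barrier FTRL in Online Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Erven, van der Hoeven, Kotłowski and Koolen (2020) bound the regret of follow-the-regularized-leader (FTRL) with the log barrier by a sum of local norms. For a constant barrier weight $\lambda\ge1$ they deduce regret $O(d(\log T)^{d+1})$, with $d$ assets, $T$ rounds and no bound on the gradients. Their argument rests on the theory of self-concordant functions. We replace that theory by a single identity, obtained by adding the optimality conditions of two consecutive rounds. This gives a short, self-contained proof of the local norm bound for every $\lambda>0$, and of regret $O(d(\log T)^d)$ for constant $\lambda\ge 1$. A separate elementary argument shows that the exponent is right: for fixed $d\ge2$ and $\lambda\ge1$, the worst-case regret is $\Theta((\log T)^d)$.

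## 1. Introduction

In online portfolio selection (Cover, 1991), a learner repeatedly divides its capital over $d\ge2$ assets. In round $t=1,\dots,T$ it picks $w_t$ in the probability simplex $\mathcal W\subset\mathbb R^d$. It then sees returns $x_t\in\mathbb R_+^d\setminus\{0\}$ and pays $f_t(w_t)$, where $f_t(w)=-\ln(w^\top x_t)$. Performance is measured by
$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^Tf_t(w).$$

Cover's algorithm attains the optimal order $d\ln T$ (Cover and Ordentlich, 1996), but it is expensive to run. Van Erven et al. (2020) asked whether the same order is attained by the FTRL algorithm of Agarwal and Hazan (2005),
$$w_{t+1}=\operatorname*{arg\,min}_{w\in\mathcal W}\phi_t(w),\qquad \phi_t(w)=\sum_{s=1}^tf_s(w)-\lambda\sum_{i=1}^d\ln w_i.\tag{1}$$
Zimmert et al. (2022) showed that it is not. Other polynomial-time algorithms have since reached the optimal order (Jézéquel et al., 2022; Jouanne et al., 2026). Our subject is the analysis of (1) itself, which Table 1 summarizes.

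**Table 1:** Worst-case regret of (1) for constant $\lambda\ge1$, without bounded gradients

| Regret | Range | Reference |
|---|---|---|
| $O(d(\ln T)^{d+1})$ | | van Erven et al. (2020) |
| $\Omega(2^d\ln T\ln\ln T)$ | $T>\mathrm{poly}(2^d)$ | Zimmert et al. (2022) |
| $O(d(\ln T)^{d})$ | $T\ge3$ | Theorem 1 |
| at most $(C\ln T/d)^d$, with $C=C(\lambda)$ | $T\ge e^d$ | Theorem 1 |
| at least $(c\ln T/d)^d$, with $c>0$ absolute | $T\ge2^{19d}$ | Theorem 2 |

The main result of van Erven et al. is their Lemma 1, which bounds the regret by local norms, together with the general bound that they derive from it. We prove both. Let $S_T=\sum_{t=1}^T\|\nabla f_t(w_t)\|_t^2$, where $\|g\|_t^2=g^\top(\nabla^2\phi_t(w_t))^{-1}g$ and derivatives are taken along the simplex.

**Theorem 1** *For every $\lambda>0$ and every sequence of returns, algorithm (1) satisfies*

*(a) $\mathrm{Regret}_T\le1+\lambda d\ln(T+1)+(2+1/\lambda)S_T$;*

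*(b) $S_T\le(d-1)\,m^{d-1}N^{4/m}\ln N$ for every integer $m\ge1$, where $N=d+T/\lambda$.*

*In particular, $\mathrm{Regret}_T=O(\lambda d\ln T+d(\ln T)^d)$ for $\lambda\ge1$ and $T\ge3$, with an absolute implied constant.*

The simplification lies in part (a). The original proof, which is the simplest one known to us, uses $\lambda\ge1$ to make $\phi_t$ self-concordant. It then keeps the Newton decrement away from $1$ and invokes a suboptimality bound from interior point theory (Nemirovski, 2004, (2.16)). Our proof needs none of these steps, and it makes no Taylor expansion. We add two equations and apply Cauchy–Schwarz once. Comparing two optimality conditions is a familiar device in stability analysis (see Bousquet and Elisseeff, 2002), and multiplicative stability of log barrier iterates is used by Luo et al. (2018). Our observation is that, for (1), one exact identity gives both multiplicative stability and the local norm bound.

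For part (b) we keep the covering idea of van Erven et al. and the log-determinant argument of Hazan et al. (2007, Lemma 11), which we reprove. The lower bound on the weights, left unproved in the original, is read off from the optimality condition. Zimmert et al. (2022) already quote the upper bound with exponent $d$.

The same optimality condition also gives a short negative answer to the open problem. Theorem 1 does not depend on it.

**Theorem 2** *For every $d\ge2$, $\lambda>0$, integer $L\ge1$ and $T\ge2^{19dL}$, there is a sequence of returns on which algorithm (1) has $\mathrm{Regret}_T\ge(L/3)^d/(16d)$.*

We borrow two ideas from Zimmert et al. (2022): bounding the regret from below by stability terms, and steering the algorithm through a list of target portfolios. To our knowledge, the choice of targets and multiplicities is new, as is the resulting order $(\ln T)^d$.

## 2. Technical Discussion

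Following van Erven et al., we regard the barrier as $d$ additional rounds $s=1-d,\dots,0$, with returns $x_{1-i}=e_i$. These rounds get weight $c_s=\lambda$ and the real rounds get weight $c_s=1$, so that $\phi_t=\sum_{s\le t}c_sf_s$. Sums over $s\le t$ or $s<t$ always include the barrier rounds.

The function $\phi_t$ is strictly convex and tends to infinity at the boundary of $\mathcal W$, so it has a unique minimizer, which is interior. An interior point $u$ is this minimizer exactly when
$$F_t(u):=\sum_{s\le t}c_s\Big(\frac{x_s}{u^\top x_s}-\mathbf 1\Big)$$
is a multiple of the all-ones vector $\mathbf 1$. Since $u^\top F_t(u)=0$ always holds,
$$u=w_{t+1}\iff F_t(u)=0.\tag{2}$$

Let the columns of $A$ be a basis of $\{h:\mathbf 1^\top h=0\}$. In these coordinates, the gradient of $f_s$ at $u$ is $g_s=-A^\top x_s/u^\top x_s$, and the Hessian of $\phi_t$ is $H_t=\sum_{s\le t}c_sg_sg_s^\top$. By Cauchy–Schwarz,
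$$\sigma_t(u):=g_t^\top H_t^{-1}g_t=\max_{h\ne0,\ \mathbf 1^\top h=0}\ \frac{(h^\top x_t/u^\top x_t)^2}{\sum_{s\le t}c_s(h^\top x_s/u^\top x_s)^2}.\tag{3}$$
In this notation, $S_T=\sum_{t=1}^T\sigma_t(w_t)$.

Finally, put $\Delta_t=\phi_t(w_t)-\phi_t(w_{t+1})\ge0$. Summing $f_t(w_t)=\phi_t(w_t)-\phi_{t-1}(w_t)$ gives the usual FTRL decomposition
$$\sum_{t=1}^Tf_t(w_t)=\phi_T(w_{T+1})-\phi_0(w_1)+\sum_{t=1}^T\Delta_t.\tag{4}$$

### 2.1. Local Norms via Two Optimality Conditions

**Lemma 3** *For every $\lambda>0$ and $t\ge1$, we have $\Delta_t\le\kappa\,\sigma_t(w_t)$ with $\kappa=2+1/\lambda$.*

**Proof** Let $r_s=w_{t+1}^\top x_s/w_t^\top x_s$. Because $w_t$ minimizes $\phi_{t-1}$, we have $0\le\Delta_t\le\ln r_t\le r_t-1$. By (2), both $w_{t+1}^\top F_{t-1}(w_t)$ and $w_t^\top F_t(w_{t+1})$ vanish. That is,
$$\sum_{s\le t}c_s(r_s-1)=r_t-1\qquad\text{and}\qquad\sum_{s\le t}c_s\Big(\frac1{r_s}-1\Big)=0.$$
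Adding the two equations gives
$$\sum_{s\le t}c_s\frac{(r_s-1)^2}{r_s}=r_t-1.\tag{5}$$

The terms with $s<t$ are nonnegative and sum to $1-1/r_t<1$. So each barrier round has $\lambda(r_s-2)<1$. This says that $w_{t+1}\le\kappa w_t$ coordinatewise, and hence $r_s\le\kappa$ for all $s$. Now (3) with $h=w_{t+1}-w_t$, followed by (5), yields
$$(r_t-1)^2\le\sigma_t(w_t)\sum_{s\le t}c_s(r_s-1)^2\le\kappa\,\sigma_t(w_t)\,(r_t-1).$$
Therefore $r_t-1\le\kappa\,\sigma_t(w_t)$. ∎

**Proof of Theorem 1(a)** Let $w^*$ be a best portfolio in hindsight. As usual, smooth it to $u=(Tw^*+w_1)/(T+1)$. Since $u\ge\frac T{T+1}w^*$ and $u\ge\frac1{T+1}w_1$ coordinatewise,
$$\phi_T(w_{T+1})\le\phi_T(u)\le\sum_{t=1}^Tf_t(w^*)+1+\phi_0(w_1)+\lambda d\ln(T+1).$$
Insert this and Lemma 3 into (4). ∎

### 2.2. The Determinant Bound

Let $V_0\succ0$ and $V_t=V_{t-1}+y_ty_t^\top$, where $y_t\in\mathbb R^{d-1}$ and $y_ty_t^\top\preceq V_0/\lambda$. Then $V_T\preceq(1+T/\lambda)V_0$. The rank-one determinant formula and the inequality $1-a\le-\ln a$ give
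$$\sum_{t=1}^Ty_t^\top V_t^{-1}y_t=\sum_{t=1}^T\Big(1-\frac{\det V_{t-1}}{\det V_t}\Big)\le\ln\frac{\det V_T}{\det V_0}\le(d-1)\ln\Big(1+\frac T\lambda\Big).\tag{6}$$

At any fixed interior point $u$, this applies to $y_t=g_t$ and $V_t=H_t$. Indeed, $h^\top x_t/u^\top x_t$ is a weighted average of the numbers $h_i/u_i$, so its square is at most $\sum_i(h_i/u_i)^2$. This says that $g_tg_t^\top\preceq H_0/\lambda$. From (3) and (6) we obtain
$$\sigma_t(u)\le\frac1{1+\lambda}\qquad\text{and}\qquad\sum_{t=1}^T\sigma_t(u)\le(d-1)\ln N.\tag{7}$$

### 2.3. The General Bound for Arbitrary Returns

**Proof of Theorem 1(b)** Coordinate $i$ of $F_{t-1}(w_t)=0$ gives $\lambda/w_{t,i}\le t-1+\lambda d$, so $w_{t,i}\ge1/N$. The numbers $\ln(w_{t,i}/w_{t,d})$ therefore lie in $[-\ln N,\ln N]$. Cut this interval into $m$ equal pieces. Let $U$ consist of the $m^{d-1}$ portfolios $u$ for which every $\ln(u_i/u_d)$ with $i<d$ is the midpoint of a piece.

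For each $t$ there is a $u\in U$ such that $w_t/w_{t,d}$ and $u/u_d$ agree coordinatewise up to a factor $N^{1/m}$. Their inner products with every $x_s$ then agree up to the same factor. The quotient in (3) does not change when $u$ is rescaled, so $\sigma_t(w_t)\le N^{4/m}\sigma_t(u)$. By (7),
$$S_T\le N^{4/m}\sum_{u\in U}\sum_{t=1}^T\sigma_t(u)\le(d-1)\,m^{d-1}N^{4/m}\ln N.\qquad\blacksquare$$

For the last claim of the theorem, let $\lambda\ge1$ and $T\ge3$. If $T<d$, then $S_T<d$ by (7). Otherwise $N\le T^2$, and $m=\lfloor\ln T\rfloor\ge\frac12\ln T$ gives $S_T\le2e^{16}d(\ln T)^d$. This completes the proof of Theorem 1.

When $T\ge e^d$ we may instead take $m=\lceil(\ln T)/d\rceil$. Then $S_T\le d^2e^{8d}(2\ln T/d)^d$, which gives the fourth row of Table 1.

### 2.4. Tuned Regularization, Bounded Gradients and Finitely Many Returns

The remaining bounds of van Erven et al. follow by their own arguments, which we include for completeness.

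*Tuned regularization.* By (7), $S_T\le T/(1+\lambda)$. For $T\ge\max\{3,d\ln T\}$, the choice $\lambda=\sqrt{T/(d\ln T)}$ therefore gives regret $O(\sqrt{dT\ln T})$.

*Bounded gradients.* Suppose that $\|x_t\|_2\le G\,w_t^\top x_t$ for $t=1,\dots,T$. Take $y_t=A^\top x_t/\|x_t\|_2$ and $V_0=\lambda A^\top A$. Since $w_t^\top x_s\le\|x_s\|_2$, formula (3) gives $\sigma_t(w_t)\le G^2y_t^\top V_t^{-1}y_t$. By (6), $S_T\le G^2(d-1)\ln(1+T/\lambda)$.

*Finitely many returns.* If $x_t$ is the $n$th occurrence of its value, then $\sigma_t(w_t)\le1/n$ by (3). So $S_T\le k(1+\ln T)$ when the returns take only $k$ values. Source coding is the case $x_t\in\{e_1,\dots,e_d\}$.

### 2.5. A Lower Bound with the Same Exponent

We now prove Theorem 2. Since $\phi_T(w_{T+1})\ge\min_w\sum_{t=1}^Tf_t(w)+\phi_0(w_1)$, the decomposition (4) gives
$$\mathrm{Regret}_T\ge\sum_{t=1}^T\Delta_t,\tag{8}$$
and every term is nonnegative. The plan is to collect order $\ln T$ from each point of a grid like the one in Section 2.3. We place the grid near a vertex of the simplex, where the algorithm can be moved without adding much curvature.

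Put $M=2^{dL}$, so that $M\ge2^d\ge2d\ge4$. If $\lambda>M$, play $x_t=e_1$ in every round. By (2), $w_{t,1}=(t-1+\lambda)/(t-1+\lambda d)\le2/3$ for $t\le M$. The regret is then at least $M\ln(3/2)\ge L^d/3$, which suffices. From now on we assume that $\lambda\le M$.

**The returns.** For $k=(k_2,\dots,k_d)\in\{1,\dots,L\}^{d-1}$, define a *target* $u^k\in\mathcal W$ and a *probe* $z^k$ by
$$u^k\propto\big(1,\ 2^{dk_2},\ \dots,\ 2^{dk_{d-1}},\ M^92^{dk_d}\big),\qquad z^k_i=1/u^k_i.$$
Before normalization, the last entry lies in $[2^dM^9,M^{10}]$ and the others lie in $[1,M]$. Hence every target $u$ satisfies
$$\|u-e_d\|_1\le M^{-8},\qquad u_1\le\tfrac14M^{-9},\qquad\min_iu_i\ge\tfrac12M^{-10}.\tag{9}$$

A *visit* to $k$ consists of $K=M^{15}$ *steering* rounds, specified below, followed by one round with returns $z^k$. We make passes $j=2dL,\dots,3dL-1$ in this order. In pass $j$ we visit each $k$ exactly
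$$n_{j,k}=2^{\,j-k_2-\dots-k_d}\ge M$$
times, in any order. Since $\sum_k2^{-k_2-\dots-k_d}<1$, there are fewer than $M^3$ visits. The rounds of all visits, together with the barrier rounds, thus have total weight at most $2M^{18}\le T$. The remaining rounds are filled with $x_t=\mathbf 1$.

**Steering.** Suppose that a visit with target $u$ starts after round $t$. We claim that $\|F_t(u)\|_\infty\le K/2$. Given this, all $K$ steering rounds use the returns
$$x=\mathbf 1-F_t(u)/K\in[\tfrac12,\tfrac32]^d.$$
Then $u^\top x=1$, so $F_{t+K}(u)=F_t(u)+K(x-\mathbf 1)=0$. By (2), the algorithm plays exactly $u$ when the probe arrives.

We prove the claim by induction on the visits. For the first visit, (9) gives $\|F_0(u)\|_\infty\le2\lambda M^{10}\le K/2$. For a later visit, the previous target $u'$ satisfies $F_{t-1}(u')=0$, so
$$F_t(u)=\Big(\frac{x_t}{u^\top x_t}-\mathbf 1\Big)+\sum_{s<t}c_s\Big(\frac{x_s}{u^\top x_s}-\frac{x_s}{u'^\top x_s}\Big).$$
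Barrier and probe rounds have total weight at most $2M^3$. For these rounds, each coordinate of the bracket is a difference of two numbers in $[0,2M^{10}]$, by (9). There are at most $M^{18}$ earlier steering rounds. They have $x_s\in[\frac12,\frac32]^d$, so each coordinate of their bracket is at most $9\|u-u'\|_1\le18M^{-8}$ in absolute value. Thus $\|F_t(u)\|_\infty\le4M^{13}+18M^{10}\le K/2$, as claimed.

**Curvature.** Let $t$ be the probe round of a visit to $k$ in pass $j$. Write $u=u^k=w_t$ and $n=n_{j,k}$, and set
$$p_s=\frac{u_1x_{s,1}}{u^\top x_s},\qquad a_s=p_s-u_1.$$
A round with probe $z^l$ has
$$p_s=\Big(1+\sum_{i=2}^d2^{d(k_i-l_i)}\Big)^{-1}\le\prod_{i=2}^d2^{-\max\{k_i-l_i,\,0\}}.$$
So far this probe has occurred at most $2n_{j,l}=2n\prod_i2^{k_i-l_i}$ times. The probes therefore contribute at most
$$2n\sum_l\prod_{i=2}^d2^{-|k_i-l_i|}\le2\cdot3^{d-1}n$$
to $\sum_{s\le t}c_sp_s^2$. The barrier rounds contribute $\lambda\le n$. For both kinds of rounds $a_s^2\le p_s^2+u_1^2$, while steering rounds have $|a_s|\le2u_1$. Using (9), we get
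$$\sum_{s\le t}c_sa_s^2\le2\cdot3^{d-1}n+n+4u_1^2\cdot2M^{18}\le3^dn.\tag{10}$$

**The gain.** The first coordinate of $F_{t-1}(u)=0$ gives $\sum_{s<t}c_sa_s=0$. Also $a_t=1/d-u_1\ge1/(2d)$. For $\theta\in[0,1]$, compare $u$ with the portfolio $u+\theta u_1(e_1-u)$. By (10) and the inequality $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$,
$$\Delta_t\ge\sum_{s\le t}c_s\ln(1+\theta a_s)\ge\frac\theta{2d}-\theta^2\,3^dn.$$
The choice $\theta=1/(4d\,3^dn)$ gives $\Delta_t\ge1/(16d^2\,3^dn)$.

Each of the $dL^d$ pairs $(j,k)$ has $n_{j,k}$ such rounds, and so contributes at least $1/(16d^2\,3^d)$ to (8). The total is $(L/3)^d/(16d)$, which proves Theorem 2. ∎

Taking $L=\lfloor\log_2T/(19d)\rfloor$ gives the last row of Table 1. Once $c\ln T\ge8d$, that bound is at least
$$8^d\Big(\frac{c\ln T}{8d}\Big)^2\ge(c/8)^2\,2^d(\ln T)^2,$$
so it implies the lower bound of Zimmert et al. (2022) for $T>\mathrm{poly}(2^d)$. Together with Theorem 1, it shows that the worst-case regret of (1) is $\Theta((\ln T)^d)$ for fixed $d\ge2$ and $\lambda\ge1$. In particular, the algorithm misses the optimal rate already for two assets.
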